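# Uncertainty quantification for distributed regression without undersmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap confidence bands for divide-and-conquer regression reproduce the noise of the averaged estimator but not its bias, so they require undersmoothing and give up the optimal rate. We show that this loss can be avoided when the prediction points are drawn at random. Products of fits from different partitions recover the law of the prediction error, bias included, for an arbitrary estimator. For divide-and-conquer Kernel Ridge Regression with the rate-optimal penalty, the resulting simultaneous bands have nominal coverage up to a polynomially small error, and calibration takes a vanishing share of the data. We also determine how accurately an arbitrary estimator can be calibrated. With $n$ observations, an $s$-Hölder function of $d$ variables, $T\le n$ prediction points and a small fixed tolerance in the level, the smallest possible excess over the oracle half-width is of order $(\log n/n)^{s/(2s+d)}\log(eT)/\log n$. The same analysis gives the exact minimax rate for estimating the $L_1$-norm of a Hölder function.

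## 1 Introduction

Suppose we observe i.i.d. pairs $(y_i,X_i)\in\mathbb R\times\mathcal X$, where $\mathcal X=[0,1]^d$ and
$$
y_i=f^*(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0 .
$$
The laws of the covariates and of the noise are unknown, and the noise may be heteroscedastic. An estimator $\bar f$ has been trained and is to be used at prediction points $\tilde X_1,\dots,\tilde X_T$. We want a band around the predictions that contains all the values $f^*(\tilde X_t)$ with probability $1-\alpha$ and is no wider than this requires.

For large samples, $\bar f$ is often an average of $P$ estimators trained on disjoint partitions. The standard example is Fast-KRR, which averages Kernel Ridge Regression (KRR) estimators (Zhang et al., 2015). Avanesov (2021) obtains simultaneous bands by resampling the local estimators. His bound on the bootstrap error has two terms. The first comes from Gaussian approximation over rectangles, a subject on which there has since been much progress (Lopes and Masini, 2026; Chernozhukov et al., 2026). The second is proportional to the ratio of the bias of $\bar f$ to its standard deviation. It vanishes only under *undersmoothing*, which that paper regards as in a sense unavoidable. A polynomially small bootstrap error then costs a polynomial factor in accuracy. Other bands for KRR also need the noise to dominate the bias (Yang et al., 2017; Singh and Vijaykumar, 2023).

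The usual remedies have their own costs. Bias correction needs more smoothness than the estimator exploits (Calonico et al., 2018). Widening the band by the worst-case bias is valid, but conservative (Armstrong and Kolesár, 2020). Conformal prediction calibrates any estimator exactly (Vovk et al., 2005), but it covers future responses, so its intervals do not shrink.

We take the prediction points to be random, as in conformal prediction and in the simulations of Avanesov (2021). Coverage averaged over the location goes back to Wahba (1983) and Nychka (1988). In this spirit, Hall and Horowitz (2013) obtain at least nominal coverage at most points, and Cai et al. (2014) construct bands of adaptive width that miss the function on a small set. Closest to our approach, Armstrong et al. (2022) estimate a few moments of the bias and guard against the worst law with these moments. To our knowledge, none of these results gives exact coverage for a given rate-optimal estimator uniformly over a Hölder ball.

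Our tools come from the estimation of integral functionals. Expansion around a pilot estimator was used by Birgé and Massart (1995). Discarding products of several fine resolution levels appears in Kerkyacharian and Picard (1996) and Robins et al. (2008). Approximations of growing degree and moment-matching lower bounds are due to Lepski et al. (1999) and Cai and Low (2011). Fourier inversion with a cut-off is standard in deconvolution (Fan, 1991). The new ingredient is a truncation rule that estimates the moments of *all* orders of the pilot's error with polynomial accuracy.

The paper makes three contributions.

1. We construct a bootstrap whose error bound has no bias term and which applies to any estimator (Theorem 1). For Fast-KRR with the rate-optimal penalty, its error is polynomially small (Theorem 4 and Corollary 2).
2. We find, up to constants and for every $T$, the smallest excess width with which an arbitrary estimator can be calibrated (Theorem 2). It is negligible on the scale of a rate-optimal band exactly when $T=n^{o(1)}$.
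3. We obtain the exact minimax rate for the $L_1$-norm of a Hölder regression function (Theorem 3). Lepski et al. (1999) determined this rate up to a logarithmic factor.

## 2 The method

The data consist of a training sample and an independent calibration sample of size $n$. The estimator $\bar f$ is any bounded function computed from the training sample. The prediction points are i.i.d. from a known law $Q$ and independent of the data.

We allow the predictions to be jittered. For $\varsigma\ge0$ and independent standard normal $\zeta_t$, put
$$
\bar{\mathsf f}_t=\bar f(\tilde X_t)+\varsigma\zeta_t,\qquad \mathsf f^*_t=f^*(\tilde X_t),\qquad t\in[T].
$$
For KRR we will take $\varsigma=0$. Given the data, the errors $\mathsf f^*_t-\bar{\mathsf f}_t$ are i.i.d. Denote their distribution function by $F$. Its characteristic function is $\chi(\omega)e^{-\varsigma^2\omega^2/2}$, where
$$
\chi(\omega)=\int e^{\mathrm i\omega(f^*-\bar f)}\,dQ .
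$$

We estimate $\chi$ using integers $J,K$ and a cut-off frequency $\Omega$, chosen in Section 3. Let $s$ be the smoothness of $f^*$. A *fit of level $j$* is a least squares polynomial of degree less than $s$ on each dyadic cube of side $2^{-j}$. If it is not unique, we take the minimum-norm solution.

Split the calibration sample into partition $0$, of size $\lfloor n/2\rfloor$, and partitions $1,\dots,K$, of size $\lfloor n/(2K)\rfloor$ each. The pilot $\check f$ is the fit of level $J$ on partition $0$. For $p,j\in[K]$, let $\tilde f_{p,j}$ be the fit of level $J+j$ on partition $p$. Put $\tilde f_{p,0}=\check f$ and form the increments
$$
G_{p,j}=\tilde f_{p,j}-\tilde f_{p,j-1}.
$$
We estimate the $k$-th power of the pilot's error $g=f^*-\check f$ by
$$
A_k(x)=\sum_{\substack{j_1,\dots,j_k\ge1\\ j_1+\dots+j_k\le K}}\ \prod_{p=1}^kG_{p,j_p}(x),\tag{1}
$$
with $A_0=1$ and $A_k=0$ for $k>K$. Expanding $e^{\mathrm i\omega g}$ leads to
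$$
\hat\chi(\omega)=\int e^{\mathrm i\omega(\check f-\bar f)}\sum_{k=0}^K\frac{(\mathrm i\omega)^k}{k!}A_k\,dQ .
$$
With the window $\tau(\omega)=\min\{1,(2-2|\omega|/\Omega)_+\}$, define
$$
\hat F(z)=\frac12-\frac1\pi\int_0^\Omega\operatorname{Im}\big(e^{-\mathrm i\omega z}\hat\chi(\omega)\big)\,e^{-\varsigma^2\omega^2/2}\,\tau(\omega)\frac{d\omega}\omega .\tag{2}
$$
This function is continuous. Since $\hat\chi$ is smooth and $\hat\chi(0)=1$, the Riemann–Lebesgue lemma shows that it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Therefore
$$
F^\flat(z)=\min\Big\{1,\ \sup_{z'\le z}\hat F(z')\Big\}
$$
is a continuous distribution function.

Under the bootstrap measure $\mathbb P^\flat$, the vector $\mathsf e^\flat\in\mathbb R^T$ has i.i.d. entries with distribution $F^\flat$. The band is $\bar{\mathsf f}_t\pm w^\flat$, where $\mathbb P^\flat\{\max_t|\mathsf e^\flat_t|\le w^\flat\}=1-\alpha$. We will bound
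$$
\Delta\mathbb P=\sup_{l,u\in\mathbb R^T}\Big|\mathbb P\{l\le\mathsf f^*-\bar{\mathsf f}\le u\mid\text{data}\}-\mathbb P^\flat\{l\le\mathsf e^\flat\le u\}\Big|,
$$
where vectors are compared element-wise. The first probability is conditional on the data, so the bound applies to data-dependent rectangles. In particular, the coverage of the band differs from $1-\alpha$ by at most $\mathbb E\,\Delta\mathbb P$.

**Remark 1.** The constraint on the *sum* of the levels in (1) is what makes the method work. Using the coarsest fit in every factor leaves a bias as large as the quantity being estimated. Using the finest fit in every factor inflates the noise by $2^{kKd/2}$. Under the constraint, the inflation of each product is at most $2^{Kd/2}$ for every $k$, and each discarded product carries a factor of at most $2^{-Ks}$.

**Remark 2.** The fits depend on the data through sums over cubes, which can be accumulated on any number of machines. The value $A_k(x)$ is the sum of the coefficients of degree at most $K$ of the polynomial $u\mapsto\prod_{p\le k}\sum_jG_{p,j}(x)u^j$. All the $A_k(x)$ together therefore cost $O(K^3)$ operations.

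## 3 Theoretical analysis

We write $\|\cdot\|_\infty$ for the sup-norm and $*$ for convolution. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the parameters $s,d,L,\Lambda,\mathfrak g,\kappa$ below and, in Section 3.2, on the kernel. The relation $a\asymp b$ means $cb\le a\le Cb$. All statements hold for sample sizes above a threshold depending on the same quantities.

### 3.1 General theory

The assumptions concern the model only. Nothing is assumed about the algorithm that produced $\bar f$.

**Assumption 1 (Design and noise).** The law $\Pi$ of $X_i$ has a density with values in $[1/\Lambda,\Lambda]$, and $\mathbb E[e^{a\varepsilon_i}\mid X_i]\le e^{\mathfrak g^2a^2/2}$ for all $a\in\mathbb R$.

**Assumption 2 (Smoothness).** For some $s>0$, the function $f^*$ lies in the Hölder ball $\mathcal C^s(L)$. That is, its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

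Denote the sup-norm minimax rate (Stone, 1982) by
$$
\psi=(\log n/n)^{s/(2s+d)},
$$
and let $J$ be the smallest integer with $2^{-Js}\le\psi$.

**Assumption 3 (Spread of the prediction points).** For some $\kappa>0$ we have $\sum_BQ(B)^2\le n^{-\kappa}$, where the sum is over the dyadic cubes of side $2^{-J}$.

A law with a bounded density satisfies this for every $\kappa<d/(2s+d)$. It need not coincide with $\Pi$. The remaining parameters are
$$
K=\Big\lfloor\frac1d\min\Big\{\frac\kappa4,\frac s{2s+d}\Big\}\log_2n\Big\rfloor,\qquad \Omega=c_\Omega\frac{\log n}\psi,\tag{3}
$$
with the constant $c_\Omega$ fixed in Appendix A. Finally, for $v>0$ let
$$
\mathcal R(v)=\inf_H\big\|F-H*\mathcal N(0,v^2)\big\|_\infty ,
$$
where $H$ ranges over all distribution functions. This quantity is small if the error contains an approximately Gaussian component of size $v$, however large the rest of it is.

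**Theorem 1.** *Under Assumptions 1–3, for every estimator $\bar f$, every $\varsigma\ge0$ and every $v>0$,*
$$
\mathbb E\,\Delta\mathbb P\le CT\Big(n^{-c}+\mathbb E\,\mathcal R(v)+e^{-v^2\Omega^2/8}\Big).
$$

Since $\mathcal R(\varsigma)=0$, we obtain the following.

**Corollary 1.** *Under Assumptions 1–3, take*
$$
\varsigma=\frac\psi{\sqrt{\log n}}=n^{-\frac s{2s+d}}(\log n)^{-\frac d{4s+2d}} .
$$
*Then $\mathbb E\,\Delta\mathbb P\le CTn^{-c}$ for every estimator $\bar f$.*

This jitter is of smaller order than the pointwise minimax rate $n^{-s/(2s+d)}$. When the two samples have comparable sizes, it does not affect even the leading constant of the worst-case mean squared error.

The proof has three steps. First, $\int A_k\,dQ$ estimates $\int g^k\,dQ$ with error $n^{-c}(C\psi)^k$ for every $k$, also after inserting any bounded weight. The bias is controlled as in Remark 1, and the noise averages out over the cubes. Second, summing the exponential series shows that $\hat\chi(\omega)$ has error $n^{-c}e^{C\psi\omega}$, which is polynomially small up to the frequency $\Omega$. Third, a Gaussian component suppresses the higher frequencies. The details are in Appendix A.

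**Remark 3.** Three variations follow from the same proof.

- *Unknown $Q$.* One may use the empirical law of an independent unlabeled sample of size at least $n^\kappa$. By Markov's inequality, it satisfies Assumption 3 with exponent $\kappa/2$ outside an event of probability $2n^{-\kappa/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $F$ changes by $O(n^{-\kappa/2})$ in expected sup-norm.
- *Variable width.* The errors may be divided by any function $\sigma(x)\ge1$ computed from the training sample, since Lemma 2 allows arbitrary bounded weights.
- *Deterministic prediction sets.* Let $Q$ be uniform on a fixed set satisfying Assumption 3, and take $T=1$. The results then control the fraction of this set that is covered.

We next ask how well an arbitrary estimator can be calibrated without jitter, and whether any method can do better. An oracle who knows $f^*$ would use the half-width
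$$
w(\alpha)=\min\big\{w\ge0:\ Q(|f^*-\bar f|\le w)^T\ge1-\alpha\big\}.
$$
A band $\bar f(\tilde X_t)\pm\hat w$ has conditional coverage at least $1-\alpha$ exactly when $\hat w\ge w(\alpha)$. Quantiles may jump, so we compare $\hat w$ with the oracle at a slightly smaller level $\alpha-\eta$.

**Theorem 2.** *Let $T\ge1$ and $0<2\eta\le\alpha\le1/2$, and put*
$$
\mathcal D=\Big(\frac{\log n}n\Big)^{\frac s{2s+d}}\min\Big\{1,\frac{\log(T/\eta)}{\log n}\Big\}.
$$

*(i) Under Assumptions 1–3 there is a data-driven half-width $\hat w$ such that, for every estimator $\bar f$, with probability at least $1-Cn^{-c}$,*
$$
w(\alpha)\le\hat w\le w(\alpha-\eta)+C\mathcal D .
$$

*(ii) Let $\Pi$ and $Q$ be uniform, let the noise be $\mathcal N(0,\mathfrak g^2)$ independently of the covariates, and let $\log(T/\eta)\ge12$. There is a deterministic $\bar f$ with the following property. For every statistic $\hat w$ of $n$ observations, some $f^*\in\mathcal C^s(L)$ with $\|f^*-\bar f\|_\infty\le\psi$ satisfies*
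$$
\mathbb P\{w(\alpha)\le\hat w\le w(\alpha-\eta)+c\mathcal D\}\le2/3 .
$$

To interpret the rate, fix a small $\eta$ and let $T\le n$. Balancing the bias of a linear smoother against the maximum of its noise over $T$ points gives the width $(\log(eT)/n)^{s/(2s+d)}$. The ratio of $\mathcal D$ to this width is of order
$$
\Big(\frac{\log(eT)}{\log n}\Big)^{\frac{s+d}{2s+d}} .
$$
On this scale, every estimator can be calibrated with negligible excess if and only if $T=n^{o(1)}$.

Some spread of the prediction points is needed. If $Q$ is a point mass at $x$, then $w(\alpha)=|f^*(x)-\bar f(x)|$, and calibrating every estimator is as hard as estimating $f^*(x)$.

The construction also estimates the mean absolute error of $\bar f$.

**Theorem 3.** *Under Assumptions 1–3 there is an estimator $\hat I$ such that, for every $\bar f$,*
$$
\mathbb E\big|\hat I-\|f^*-\bar f\|_{L_1(Q)}\big|\le C\psi/\log n .
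$$
*For uniform design and Gaussian noise,*
$$
\inf_{\hat I}\sup_{f^*\in\mathcal C^s(L)}\mathbb E\big|\hat I-\|f^*\|_{L_1(\mathcal X)}\big|\asymp n^{-\frac s{2s+d}}(\log n)^{-\frac{s+d}{2s+d}} .
$$

In the white noise model with $d=1$, Lepski et al. (1999) proved the upper bound $(n\log n)^{-s/(2s+1)}$ and a lower bound smaller by a logarithmic factor. Han et al. (2020) showed that this upper bound is sharp over Besov balls with a finite integrability index. We are not aware of an earlier sharp result for Hölder balls. Theorem 3 shows that their rate is strictly faster.

### 3.2 Kernel Ridge Regression as the base algorithm

Let the training sample have size $N$ and be split into $P$ partitions $S_1,\dots,S_P$ of size $S=N/P$. For a reproducing kernel Hilbert space $\mathcal H$, the Fast-KRR estimator is
$$
\bar f=\frac1P\sum_{p=1}^P\hat f_p,\qquad \hat f_p=\arg\min_{f\in\mathcal H}\Big\{\frac1S\sum_{i\in S_p}(y_i-f(X_i))^2+\rho\|f\|_{\mathcal H}^2\Big\}.
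$$
Its own noise supplies the Gaussian component in Theorem 1.

**Assumption 4 (Sobolev kernel).** The space $\mathcal H$ equals $H^m(\mathcal X)$, with an equivalent norm, for some real $m>d/2$.

This covers the Matérn kernels. No bound on the eigenfunctions is required.

**Assumption 5 (Non-degeneracy).** We have $\operatorname{Var}[\varepsilon_i\mid X_i]\ge1/\Lambda$, and $Q$ has a density bounded by $\Lambda$.

Write $D=\rho^{-d/(2m)}$, which is the order of the effective dimension.

**Theorem 4.** *Let Assumptions 1–5 hold, let $N^\kappa\le D\le N^{1-\kappa}$, and let $1\le P\le cN/(D\log N)$. Then, for Fast-KRR with $\varsigma=0$,*
$$
\mathbb E\,\Delta\mathbb P\le CT\Big(n^{-c}+N^{-\kappa/6}+e^{-c\Omega^2D/N}\Big).
$$

Now take $\rho\asymp N^{-2m/(2s+d)}$. This is the usual rate-optimal order of the penalty for $s<2m$; see Zhang et al. (2015) for Sobolev balls and Hou and Li (2026) for Hölder balls with $m=s+d/2$. In the notation of Avanesov (2021) it is the choice $r'=r$, which his bootstrap has to exclude.

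**Corollary 2.** *Let Assumptions 1–5 hold with $\kappa<\min\{d,2s\}/(2s+d)$. Suppose that*
$$
\rho\asymp N^{-\frac{2m}{2s+d}},\qquad 1\le P\le c\,\frac{N^{\frac{2s}{2s+d}}}{\log N},\qquad n\ge\frac N{(\log N)^{d/(2s)}} .
$$
*Then, without jitter, $\mathbb E\,\Delta\mathbb P\le CTN^{-c}$ uniformly over $f^*\in\mathcal C^s(L)$.*

Indeed, these choices give
$$
\Omega^2D/N\asymp(\log n)^{\frac{2s+2d}{2s+d}}(n/N)^{\frac{2s}{2s+d}}\ge c\log N .
$$
The estimator therefore keeps its optimal tuning and all but a vanishing share of the data. Its band has asymptotically exact coverage for $T$ up to a small power of $N$.

**Remark 4.** The guarantee differs in kind from that of Avanesov (2021). It is conditional on the data and averaged over the prediction points, whereas his is for fixed points and depends on $T$ only logarithmically. Our tuning uses the constants of the model, including a value of $s$. We have not optimized the exponent $c$ or tested the method numerically.

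## Appendix A. Proof of Theorem 1

Let $\mathcal F$ be generated by the training sample, all the calibration covariates and the responses of partition $0$. We write $\mathbb E'$ and $\operatorname{Var}'$ for the conditional mean and variance given $\mathcal F$. The definitions of $J$ and $K$ give
$$
\psi^2\le\frac{2^{Jd}\log n}n\le2^d\psi^2,\qquad K\le\log n,\qquad 2^{Kd}\le\min\{n^{\kappa/4},n^{s/(2s+d)}\}.\tag{4}
$$
We begin with the standard properties of piecewise polynomial fits.

**Lemma 1.** *There is an event $\mathcal E\in\mathcal F$ of probability at least $1-1/n$ on which, for all $p\in[K]$, $0\le j\le K$ and $x\in\mathcal X$,*
$$
|\mathbb E'\tilde f_{p,j}(x)-f^*(x)|\le C\psi2^{-js},\qquad \operatorname{Var}'\tilde f_{p,j}(x)\le C\psi^22^{jd}.
$$
*In particular, $\|\check f-f^*\|_\infty\le C\psi$ on $\mathcal E$.*

*Proof.* Fix a partition, of size $n'$, and a dyadic cube $B$ of side $2^{-(J+j)}$. Put $\nu=n'2^{-(J+j)d}$. By (4),
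$$
1/\nu\le C\psi^22^{jd}\le n^{-c}.
$$
Let $Z(x)$ be the vector of monomials of degree less than $s$, in coordinates that map $B$ onto the unit cube. Put $\Gamma=\sum_{X_i\in B}Z(X_i)Z(X_i)^\top$.

Assumption 1 gives $\mathbb E\Gamma\succeq c\nu I$. Each entry of $\Gamma$ is a sum of independent variables bounded by one, with total variance at most $\Lambda\nu$. By Bernstein's inequality, outside an event of probability $Ce^{-c\nu}$ we have $\Gamma\succeq c\nu I/2$, and $B$ contains at most $2\Lambda\nu$ points of the partition. There are at most $(K+1)^2n$ choices of the partition and the cube. Hence both properties hold for all of them with probability at least $1-1/(2n)$.

On this event, the fit at $x\in B$ is a weighted sum of responses with weights $Z(x)^\top\Gamma^{-1}Z(X_i)$, each of size at most $C/\nu$. The weights reproduce polynomials of degree less than $s$, and their absolute values sum to at most $C$. Taylor's theorem bounds the bias by $C2^{-(J+j)s}\le C\psi2^{-js}$. The squared weights sum to at most $C/\nu$, which bounds the variance. This proves the claim for $j\ge1$.

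For the pilot, $1/\nu\le C\psi^2/\log n$. Given the covariates, each coordinate of $\Gamma^{-1}\sum_{X_i\in B}Z(X_i)\varepsilon_i$ is sub-Gaussian with variance proxy $C/\nu$. A union bound over at most $Cn$ coordinates shows that all of them are at most $C\psi$ in size, with probability at least $1-1/(2n)$. Together with the bias bound, this proves the claim for $j=0$. ∎

The next lemma is the main step.

**Lemma 2.** *There are constants $c_0,C_0$ such that on $\mathcal E$, for every $k\ge1$ and every $\mathcal F$-measurable function $a:\mathcal X\to\mathbb C$ with $|a|\le1$,*
$$
\mathbb E'\Big|\int a\,(A_k-g^k)\,dQ\Big|\le n^{-2c_0}(C_0\psi)^k .
$$

*Proof.* Put $g_{p,j}=\mathbb E'G_{p,j}$ for $j\in[K]$, and $g_{p,K+1}=f^*-\mathbb E'\tilde f_{p,K}$. Telescoping and Lemma 1 give, for every $p$,
$$
g=\sum_{j=1}^{K+1}g_{p,j},\qquad |g_{p,j}|\le C\psi2^{-js}.\tag{5}
$$

*Bias.* Let $k\le K$. Expand $g^k$, using the decomposition (5) with index $p$ for the $p$-th factor. The partitions are independent given $\mathcal F$, so $\mathbb E'A_k$ consists exactly of the terms with $j_1+\dots+j_k\le K$. For each remaining term,
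$$
2^{-s(j_1+\dots+j_k)}\le2^{-sK/2}\prod_{p=1}^k2^{-sj_p/2}.
$$
Consequently,
$$
|g^k-\mathbb E'A_k|\le2^{-sK/2}\Big(C\psi\sum_{j\ge1}2^{-js/2}\Big)^k\le2^{-sK/2}(C\psi)^k.\tag{6}
$$
For $k>K$ we have $A_k=0$ and $|g|^k\le2^{-sK/2}(2^{s/2}C\psi)^k$. Thus the final bound in (6) holds for all $k$.

*Variance.* Lemma 1 gives $(\mathbb E'G_{p,j}(x)^2)^{1/2}\le C\psi2^{jd/2}$. For each term retained in (1),
$$
2^{d(j_1+\dots+j_k)/2}\le2^{dK}\prod_{p=1}^k2^{-dj_p/2}.
$$
Minkowski's inequality and the independence of the partitions therefore yield
$$
(\mathbb E'A_k(x)^2)^{1/2}\le2^{dK}\Big(C\psi\sum_{j\ge1}2^{-jd/2}\Big)^k\le n^{\kappa/4}(C\psi)^k .
$$
Given $\mathcal F$, the restriction of $A_k$ to a dyadic cube $B$ of side $2^{-J}$ depends only on the noise of the observations in $B$. The integrals $\int_Ba(A_k-\mathbb E'A_k)\,dQ$ are thus conditionally independent and centered. By Assumption 3,
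$$
\mathbb E'\Big|\int a(A_k-\mathbb E'A_k)\,dQ\Big|^2\le\sum_BQ(B)^2\sup_x\mathbb E'A_k(x)^2\le n^{-\kappa/2}(C\psi)^{2k}.
$$
Since $2^{-sK/2}\le Cn^{-c}$, this bound and (6) prove the lemma. ∎

We fix $c_\Omega=c_0/C_0$ in (3), so that
$$
e^{C_0\psi\Omega}=n^{c_0}.\tag{7}
$$

The window can be written as $\tau(\omega)=2(1-|\omega|/\Omega)_+-(1-2|\omega|/\Omega)_+$. Each of the two triangles is the characteristic function of a Fejér density. Hence $\tau$ is the Fourier transform of a function $V$ with $\int V=1$ and $\int|V|\le3$. Applying Lemma 8 to each of the two convolutions shows that the right-hand side of (2), with $\chi$ in place of $\hat\chi$, equals $(F*V)(z)$.

**Lemma 3.** *On $\mathcal E$ we have $\mathbb E'\|\hat F-F*V\|_\infty\le n^{-c_0}$.*

*Proof.* We have
$$
\hat\chi(\omega)-\chi(\omega)=\sum_{k\ge1}\frac{(\mathrm i\omega)^k}{k!}\int e^{\mathrm i\omega(\check f-\bar f)}(A_k-g^k)\,dQ .
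$$
The weight $e^{\mathrm i\omega(\check f-\bar f)}$ is $\mathcal F$-measurable and has modulus one. By Lemma 2 and (7),
$$
\mathbb E'\|\hat F-F*V\|_\infty\le\int_0^\Omega\mathbb E'|\hat\chi(\omega)-\chi(\omega)|\frac{d\omega}\omega\le n^{-2c_0}\sum_{k\ge1}\frac{(C_0\psi\Omega)^k}{k\cdot k!}\le n^{-c_0}.\qquad∎
$$

It remains to bound the effect of the cut-off.

**Lemma 4.** *For every $v>0$ we have $\|F-F*V\|_\infty\le4\mathcal R(v)+5e^{-v^2\Omega^2/8}$.*

*Proof.* Let $H_v=H*\mathcal N(0,v^2)$ for a distribution function $H$. Since $\int|V|\le3$,
$$
\|F-F*V\|_\infty\le4\|F-H_v\|_\infty+\|H_v-H_v*V\|_\infty .
$$
The last term is at most $4$, which suffices when $v\Omega\le1$. Otherwise, we use Lemma 8 and the fact that $\tau=1$ on $[0,\Omega/2]$ to bound it by
$$
\frac1\pi\int_{\Omega/2}^\infty e^{-v^2\omega^2/2}\frac{d\omega}\omega\le\frac4{\pi v^2\Omega^2}e^{-v^2\Omega^2/8}.
$$
Taking the infimum over $H$ completes the proof. ∎

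*Proof of Theorem 1.* Since $F$ is non-decreasing with values in $[0,1]$, we have $\|F^\flat-F\|_\infty\le\|\hat F-F\|_\infty$. Each probability in the definition of $\Delta\mathbb P$ is a product of $T$ probabilities of intervals. Hence
$$
\Delta\mathbb P\le2T\|F^\flat-F\|_\infty\le2T\big(\|\hat F-F*V\|_\infty+\|F-F*V\|_\infty\big).
$$
Apply Lemmas 3 and 4 on $\mathcal E$, and use $\Delta\mathbb P\le1$ on its complement. ∎

## Appendix B. Proofs of Theorems 2 and 3

Put $\gamma=\eta/T$ and $\ell=\log(1/\gamma)$, so that $\ell\ge\log4$. Define
$$
U(w)=Q(|f^*-\bar f|>w),\qquad \beta(\alpha)=1-(1-\alpha)^{1/T}.
$$
Then $w(\alpha)$ is the smallest $w\ge0$ with $U(w)\le\beta(\alpha)$. On $[0,1/2]$ the derivative of $\beta$ lies between $1/T$ and $2/T$, and $\beta(\alpha)\le\alpha$. Therefore
$$
\gamma\le\beta(\alpha)-\beta(\alpha-\eta)\le2\gamma,\qquad \gamma\le\beta(\alpha-\eta)\le1/2 .\tag{8}
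$$

*Proof of Theorem 2(i).* Suppose first that $\ell>(c_0/2)\log n$, so that $\mathcal D\asymp\psi$. Define $\check w$ as $w(\alpha)$ with $\check f$ in place of $f^*$. On $\mathcal E$ we have $|\check w-w(\alpha)|\le C\psi$. The half-width $\hat w=\check w+C\psi$ has the required property.

Now let $\ell\le(c_0/2)\log n$. Compute $F^\flat$ with $\varsigma=6\sqrt\ell/\Omega$. This jitter is used only in the computation and is not added to the predictions. Lemma 4 with $v=\varsigma$ gives
$$
\|F-F*V\|_\infty\le5e^{-9\ell/2}\le\gamma/16 .
$$
By Lemma 3 and Markov's inequality, $\|F^\flat-F\|_\infty\le\gamma/8$ outside an event of probability $1/n+16n^{-c_0/2}$.

Put $U^\flat(w)=1-F^\flat(w)+F^\flat(-w)$ and $r=\varsigma\sqrt{2\log(8/\gamma)}$. Since $\mathbb P\{\varsigma|\zeta_1|>r\}\le\gamma/4$, for all $w\ge0$ we obtain
$$
U(w+r)\le U^\flat(w)+\gamma/2,\qquad U^\flat(w+r)\le U(w)+\gamma/2 .
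$$
Let $w_1$ be the smallest $w\ge0$ with $U^\flat(w)\le\beta(\alpha)-\gamma/2$, and set $\hat w=w_1+r$. The first inequality gives $U(\hat w)\le\beta(\alpha)$, that is, $\hat w\ge w(\alpha)$. The second inequality and (8) give $w_1\le w(\alpha-\eta)+r$. Finally, $2r\le C\ell/\Omega\le C\mathcal D$. ∎

Both lower bounds use the same family of functions. There are $M=2^{Jd}/2$ dyadic cubes $B$ of side $2^{-J}$ in the half $\{x_1\ge1/2\}$ of $\mathcal X$, and $\log M\asymp\log n$. Fix a smooth function $\phi$ with values in $[0,1]$, supported inside the open unit cube and equal to one on a set of volume at least $1/2$. Let $\phi_B$ be its rescaled copy on $B$, and put
$$
f_\theta=a\sum_B\theta_B\phi_B,\qquad \theta\in[-1,1]^M,\qquad a=c_1\psi .
$$
For a small enough $c_1\le1$, all these functions belong to $\mathcal C^s(L)$.

For a law $\nu$ on $[-1,1]$, let $\mathbb P_\nu$ be the law of the sample when $f^*=f_\theta$ and the $\theta_B$ are i.i.d. from $\nu$. The design is uniform and the noise is $\mathcal N(0,\mathfrak g^2)$. Put $R=\lceil\log M\rceil$.

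**Lemma 5.** *Let $c_1$ be small enough. The total variation distance between $\mathbb P_{\nu_0}$ and $\mathbb P_{\nu_1}$ tends to zero, uniformly over the following pairs:*

*(a) $\nu_0$ and $\nu_1$ have the same moments up to order $R$;*

*(b) $\nu_0=\delta_0$ and $\nu_1=(1-32M^{-2/3})\delta_0+32M^{-2/3}\delta_1$.*

*Proof.* Condition on the design, whose law does not depend on $\theta$. There are independent sufficient statistics $Y_B\sim\mathcal N(\mu_B\theta_B,1)$, where $\mu_B^2=a^2\mathfrak g^{-2}\sum_i\phi_B(X_i)^2$. With probability tending to one, every cube contains at most $2n2^{-Jd}$ points. In that case (4) gives
$$
\mu_B^2\le2c_1^2\mathfrak g^{-2}\log n\le e^{-4}\log M .
$$

(a) The density of $\mathcal N(\mu\theta,1)$ with respect to $\mathcal N(0,1)$ is $\sum_k(\mu\theta)^k\mathrm{He}_k/k!$. The Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. By the Cauchy–Schwarz inequality, the squared total variation distance between the two laws of $Y_B$ is at most
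$$
\sum_{k>R}\frac{\mu_B^{2k}}{k!}\le e^{-4R}\exp(e^4\mu_B^2)\le M^{-3}.
$$
Summing the distances over the cubes gives $M^{-1/2}$.

(b) The $\chi^2$-divergence between the two laws of $Y_B$ is at most $1024M^{-4/3}e^{\mu_B^2}=o(1/M)$. Hence the $\chi^2$-divergence between the product laws tends to zero. ∎

The next lemma lets us move a quantile without changing the first $R$ moments.

**Lemma 6.** *Let $2\le k\le R$ and $\theta_0=k/(20R)$. There is a signed measure $\lambda$ on $[-1,1]$ such that $\int q\,d\lambda=q(2\theta_0)$ for every polynomial $q$ of degree at most $R$, and*
$$
|\lambda|([-1,1])\le4^k,\qquad |\lambda|(\{|\theta|>\theta_0\})\le2^{-k}.
$$

*Proof.* Interpolate $q$ at the $k$ nodes $\theta_0\cos(j\pi/(k-1))$, $0\le j\le k-1$, and evaluate the interpolant at $2\theta_0$. The result is $\int q\,d\lambda_1$ for a signed measure $\lambda_1$ on the nodes. Its weights alternate in sign. Its total variation therefore equals the value at $2$ of the Chebyshev polynomial of degree $k-1$, which is at most $4^{k-1}$.

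Suppose that $|q|\le1$ on $[-1,1]$. Lemma 9 and Cauchy's estimate on circles of radius $k/R$ give
$$
\sup_{|\theta|\le2\theta_0}\frac{|q^{(k)}(\theta)|}{k!}\le(R/k)^ke^{2R\theta_0+k}.
$$
By the remainder formula for interpolation,
$$
\Big|q(2\theta_0)-\int q\,d\lambda_1\Big|\le(3\theta_0R/k)^ke^{1.1k}=(0.15\,e^{1.1})^k\le2^{-k}.
$$
By the Hahn–Banach and Riesz theorems, this remainder functional is represented by a signed measure $\lambda_2$ on $[-1,1]$ of total variation at most $2^{-k}$. Take $\lambda=\lambda_1+\lambda_2$. ∎

*Proof of Theorem 2(ii).* We first choose the priors. If $\gamma\le M^{-2/3}$, take the pair in Lemma 5(b) and put $\theta_0=1/2$.

Otherwise, apply Lemma 6 with $k=\lfloor\ell/2\rfloor$, which satisfies $6\le k\le R$. Write $\lambda=\lambda^+-\lambda^-$ and put
$$
\nu_0=32\gamma\lambda^++z\delta_0,\qquad \nu_1=32\gamma(\delta_{2\theta_0}+\lambda^-)+z\delta_0,\qquad z=1-32\gamma\lambda^+([-1,1]).
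$$
Here $z\ge0$, because $32\gamma4^k\le32(2/e)^\ell\le1$ for $\ell\ge12$. Since $\lambda$ has total mass one, both measures are probability measures. Their moments agree up to order $R$.

In either case Lemma 5 applies, $a\theta_0\ge c\mathcal D$, and
$$
\nu_0(\{|\theta|>\theta_0\})\le\gamma/2,\qquad \nu_1(\{2\theta_0\})\ge32\max\{\gamma,M^{-2/3}\}.
$$

Put $\beta_0=\beta(\alpha-\eta)-\gamma$, which lies in $[0,1/2]$ by (8). Let $\bar f=-a$ on $\{x_1<\beta_0\}$ and $\bar f=0$ elsewhere. Then $\|f_\theta-\bar f\|_\infty\le a\le\psi$ for every $\theta$.

Under $\nu_0$, with probability tending to one, at most $2M\gamma$ cubes have $|\theta_B|>\theta_0$. This is trivial in the first case. In the second it follows from Chebyshev's inequality, since $M\gamma\ge M^{1/3}$. Each cube has volume $1/(2M)$, so $U(a\theta_0)\le\beta_0+\gamma=\beta(\alpha-\eta)$. Thus
$$
w(\alpha-\eta)\le a\theta_0 .
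$$

Under $\nu_1$, with probability tending to one, at least $16M\gamma$ cubes have $\theta_B=2\theta_0$. The error is then at least $2a\theta_0$ on a set of volume at least $\beta_0+4\gamma$. By (8) this volume exceeds $\beta(\alpha)$. Thus
$$
w(\alpha)\ge2a\theta_0 .
$$

Consider the event $w(\alpha)\le\hat w\le w(\alpha-\eta)+a\theta_0/2$. Up to events of vanishing probability, it implies $\hat w<2a\theta_0$ under $\nu_0$ and $\hat w\ge2a\theta_0$ under $\nu_1$. By Lemma 5, its probabilities under the two priors sum to at most $1+o(1)$, uniformly in $T,\alpha,\eta$. For large $n$, some $f_\theta$ therefore gives it probability at most $2/3$. ∎

*Proof of Theorem 3.* Let $\mathcal J$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first absolute moment, and its characteristic function vanishes outside $[-1,1]$. By Fourier inversion, $\mathcal J$ and all its derivatives are bounded by $1/\pi$. Put
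$$
\varphi(z)=\int|z-x/\Omega|\,\mathcal J(x)\,dx .
$$
Then $|\varphi(z)-|z||\le C/\Omega$, $|\varphi'|\le1$ and $\varphi''(z)=2\Omega\mathcal J(\Omega z)$. Hence $\|\varphi^{(k)}\|_\infty\le\Omega^{k-1}$ for all $k\ge1$, and $\varphi$ equals its Taylor series about any point. Define
$$
\hat I=\sum_{k=0}^K\frac1{k!}\int\varphi^{(k)}(\check f-\bar f)\,A_k\,dQ .
$$
By Lemma 2 and (7), on $\mathcal E$,
$$
\mathbb E'\Big|\hat I-\int\varphi(f^*-\bar f)\,dQ\Big|\le\Omega^{-1}n^{-2c_0}e^{C_0\psi\Omega}\le\Omega^{-1}.
$$
Project $\hat I$ onto the interval with center $\|\bar f\|_{L_1(Q)}$ and radius $L$, which contains the target. The complement of $\mathcal E$ then contributes at most $2L/n$ to the risk. The total is at most $C/\Omega\le C\psi/\log n$.

For the lower bound, take the priors of Lemma 10. We have
$$
\|f_\theta\|_{L_1(\mathcal X)}=\frac{a\int\phi}{2M}\sum_B|\theta_B| .
$$
The means of this quantity under the two priors differ by at least $ca/R$. Its standard deviations are at most $aM^{-1/2}=o(a/R)$. An estimator with worst-case risk below a small multiple of $a/R$ would therefore give a test between $\mathbb P_{\nu_0}$ and $\mathbb P_{\nu_1}$ with total error below $1/2$. This contradicts Lemma 5(a). Finally, $a/R\asymp\psi/\log n$. ∎

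## Appendix C. Proofs for KRR

Let $k_x\in\mathcal H$ represent evaluation at $x$. Put $\Sigma=\mathbb E[k_X\otimes k_X]$ and $\hat\Sigma_p=S^{-1}\sum_{i\in S_p}k_{X_i}\otimes k_{X_i}$. The normal equations give $\bar f(x)=\sum_{i=1}^NW_i(x)y_i$, where
$$
W_i(x)=N^{-1}\langle k_x,(\hat\Sigma_p+\rho)^{-1}k_{X_i}\rangle_{\mathcal H},\qquad i\in S_p .
$$

**Lemma 7.** *Under the conditions of Theorem 4, with probability at least $1-1/N$ over the training covariates, the following hold for all $x\in\mathcal X$ and $u\in\mathbb R^N$:*
$$
\max_i|W_i(x)|\le\frac{CD}N,\qquad \int\Big(\sum_iW_iu_i\Big)^2d\Pi\le\frac2N\sum_iu_i^2,\qquad \sum_iW_i(x)^2\ge\frac{cD}N .
$$

*Proof.* Put $h=\rho^{1/(2m)}$, so that $D=h^{-d}$. By Lemma 11,
$$
\|(\Sigma+\rho)^{-1/2}k_x\|_{\mathcal H}^2=\sup_{f\ne0}\frac{f(x)^2}{\int f^2d\Pi+\rho\|f\|_{\mathcal H}^2}\le CD .\tag{9}
$$
Testing $\Sigma$ on a constant function shows that $\|\Sigma\|\ge c\ge\rho$. We may therefore apply Lemma 12 to the vectors $(\Sigma+\rho)^{-1/2}k_{X_i}$ in each partition. Outside an event of probability $CPDe^{-cS/D}\le1/N$,
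$$
\tfrac12(\Sigma+\rho)\preceq\hat\Sigma_p+\rho\preceq\tfrac32(\Sigma+\rho)\qquad\text{for all }p .\tag{10}
$$
The first claim follows from (9), (10) and the Cauchy–Schwarz inequality.

For the second claim, let $f_p$ be the KRR fit to the responses $(u_i)_{i\in S_p}$. The normal equations give
$$
\langle f_p,(\hat\Sigma_p+\rho)f_p\rangle_{\mathcal H}=\frac1S\sum_{i\in S_p}u_if_p(X_i)\le\Big(\frac1S\sum_{i\in S_p}u_i^2\Big)^{1/2}\langle f_p,(\hat\Sigma_p+\rho)f_p\rangle_{\mathcal H}^{1/2}.
$$
With (10), this yields $\int f_p^2\,d\Pi\le2S^{-1}\sum_{i\in S_p}u_i^2$. Since $\sum_iW_iu_i$ is the average of the $f_p$, Jensen's inequality gives the claim.

For the third claim, let $b\ge1$ be a constant. Let $\phi$ be a fixed smooth bump rescaled to radius $bh\le1$ around $x$, with $\phi(x)=1$. By scaling,
$$
\int\phi^2d\Pi\le Cb^d/D,\qquad \rho\|\phi\|_{\mathcal H}^2\le Cb^{d-2m}/D .
$$
By (9) and (10),
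$$
\Big|1-\sum_iW_i(x)\phi(X_i)\Big|\le\max_p\rho\,\big|\langle k_x,(\hat\Sigma_p+\rho)^{-1}\phi\rangle_{\mathcal H}\big|\le C\sqrt{D\rho}\,\|\phi\|_{\mathcal H}\le Cb^{d/2-m}.
$$
Choose $b$ so that the right-hand side is at most $1/2$. By (10), $\sum_i\phi(X_i)^2\le CN/D$. The Cauchy–Schwarz inequality now gives $1/4\le(CN/D)\sum_iW_i(x)^2$. ∎

*Proof of Theorem 4.* Condition on training covariates for which Lemma 7 holds. The error $\xi(x)=f^*(x)-\bar f(x)$ then has some mean $\mu(x)$ and variance
$$
v(x)^2=\sum_iW_i(x)^2\sigma_i^2\ge cD/N=:v_0^2,
$$
where $\sigma_i^2=\operatorname{Var}[\varepsilon_i\mid X_i]\in[1/\Lambda,\mathfrak g^2]$. We will not need any bound on the bias $\mu$. The Lyapunov ratio satisfies
$$
v(x)^{-3}\sum_i|W_i(x)|^3\,\mathbb E\big[|\varepsilon_i|^3\mid X_i\big]\le C\max_i|W_i(x)|/v(x)\le C\sqrt{D/N}.\tag{11}
$$

Let $r(x,x')$ be the correlation of $\xi(x)$ and $\xi(x')$. Their covariance is $\sum_iW_i(x')u_i$ with $u_i=W_i(x)\sigma_i^2$. Since $Q\le\Lambda^2\Pi$, the second claim of Lemma 7 gives
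$$
\int r(x,x')^2\,Q(dx')\le\frac{C\sum_iu_i^2}{Nv(x)^2v_0^2}\le\frac CD .\tag{12}
$$

Let $\Phi_x$ be the distribution function of $\mathcal N(\mu(x),v(x)^2)$, and put $\bar F=\int\Phi_x\,Q(dx)$. This is the convolution of a distribution with $\mathcal N(0,v_0^2)$, so $\mathcal R(v_0)\le\|F-\bar F\|_\infty$. For every $z$,
$$
\mathbb E(F(z)-\bar F(z))^2=\iint\mathbb E\big[(\mathbf 1\{\xi(x)\le z\}-\Phi_x(z))(\mathbf 1\{\xi(x')\le z\}-\Phi_{x'}(z))\big]\,Q(dx)\,Q(dx').
$$
If $|r(x,x')|>1/2$, the integrand is at most $1\le2|r(x,x')|$. Otherwise, Lemma 13 and (11) allow us to replace $(\xi(x),\xi(x'))$ by a Gaussian pair with the same mean and covariance, at a cost of $C\sqrt{D/N}$. For the Gaussian pair, the integrand vanishes at zero correlation. Its derivative in the correlation is a standardized bivariate normal density, which is at most one in this range. The Gaussian integrand is thus at most $|r(x,x')|$. By (12),
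$$
\sup_z\mathbb E(F(z)-\bar F(z))^2\le C\big(\sqrt{D/N}+D^{-1/2}\big)\le CN^{-\kappa/2}=:\delta^3 .
$$

Let $z_j$ be the quantiles of the continuous function $\bar F$ at the levels $j\delta$, $1\le j<1/\delta$. By monotonicity,
$$
\mathbb E\|F-\bar F\|_\infty\le\delta+\Big(\sum_j\mathbb E(F(z_j)-\bar F(z_j))^2\Big)^{1/2}\le2\delta .
$$
Removing the conditioning gives $\mathbb E\,\mathcal R(v_0)\le CN^{-\kappa/6}$. Theorem 1 with $v=v_0$ completes the proof. ∎

## Appendix D. Tools

We state the known results used above.

**Lemma 8 (Gil-Pelaez, 1951).** *A continuous distribution function $H$ with characteristic function $\chi_H$ satisfies*
$$
H(z)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-\mathrm i\omega z}\chi_H(\omega)\big)\frac{d\omega}\omega ,
$$
*where the integral is understood as an improper one.*

**Lemma 9 (Bernstein's growth bound; see DeVore and Lorentz, 1993, Chapter 4).** *If a polynomial $q$ of degree at most $R$ is bounded by one on $[-1,1]$, then for all $z\in\mathbb C$,*
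$$
|q(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^R\le e^{R|z|}.
$$

**Lemma 10 (Lepski et al., 1999; Cai and Low, 2011).** *There is an absolute constant $c>0$ with the following property. For every $R\ge1$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $R$ and*
$$
\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c/R .
$$

The next inequality follows by extending $f$ to $\mathbb R^d$ and applying the Cauchy–Schwarz inequality to its Fourier transform.

**Lemma 11 (Sobolev's inequality).** *For $m>d/2$, $0<h\le1$ and $f\in H^m(\mathcal X)$,*
$$
\|f\|_\infty^2\le Ch^{-d}\big(\|f\|_{L_2(\mathcal X)}^2+h^{2m}\|f\|_{H^m(\mathcal X)}^2\big).
$$

**Lemma 12 (a case of the operator Bernstein inequality; Tropp, 2015; Minsker, 2017).** *Let $z_1,\dots,z_S$ be i.i.d. in a separable Hilbert space. Suppose that $\|z_1\|^2\le b$ for some $b\ge1$, and that $1/2\le\|\mathbb E[z_1\otimes z_1]\|\le1$. Then, with absolute constants,*
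$$
\mathbb P\Big\{\Big\|\frac1S\sum_iz_i\otimes z_i-\mathbb E[z_1\otimes z_1]\Big\|>\frac12\Big\}\le Cb\,e^{-cS/b}.
$$

**Lemma 13 (Bentkus, 2005).** *Let $z_i$ be independent centered vectors in $\mathbb R^2$ whose sum has identity covariance, and let $Z\sim\mathcal N(0,I)$. For every convex set $A$, with an absolute constant,*
$$
\Big|\mathbb P\Big\{\sum_iz_i\in A\Big\}-\mathbb P\{Z\in A\}\Big|\le C\sum_i\mathbb E\|z_i\|^3 .
$$

## References

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11.

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Avanesov, V. (2021). Uncertainty quantification for distributed regression. arXiv:2105.11425.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

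Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Gil-Pelaez, J. (1951). Note on the inversion theorem. *Biometrika* 38.

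Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* 41.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

Hou, Y. and Li, Y. (2026). Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

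Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS.

Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Stat. Soc. B* 45.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

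Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* 16.
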